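\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{{\rm cost}}
\newcommand{\opt}{{\rm opt}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Quasi-Optimality\\ in Multilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Iterative solvers for inverse problems can save work by using coarse
  forward models in their early steps. Weissmann, Wilson and Zech showed
  that, under the error recursion $e_{k+1}\le ce_k+l_k^{-\alpha}$, an
  explicit geometric choice of levels $l_k$ reaches tolerance $\eps$ at
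  cost of order $\eps^{-1/\alpha}$, and that this choice is quasi-optimal.
  Their proof solves a constrained minimization problem for each number of
  iterations. We prove the full theorem in a few lines, without solving
  any such problem. The upper bound is one geometric sum, and the matching
  lower bound is the cost of the last iteration alone. The same
  observation gives the accompanying single-level theorem.
\end{abstract}

{\bf keywords} multilevel methods, inexact iterations, quasi-optimality

\section{Introduction}\label{sec:intro}
In many inverse problems the forward map is the solution operator of a
differential equation. Each step of an optimization method then calls a
numerical solver, whose accuracy must be weighed against its price. Since
a linearly convergent method damps the errors made in early steps, it is
natural to begin with cheap evaluations and refine them along the way.

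Weissmann, Wilson and Zech \cite{WWZ} formalize this by letting a step at
level $l$ cost $l$ and contribute an error $l^{-\alpha}$. Their main result
\cite[Theorem~3.10]{WWZ} states that an explicit sequence of levels meets
a tolerance $\eps$ at cost $\simeq\eps^{-1/\alpha}$, which is within a
constant factor of the infimum over all iteration counts and all levels.
Their cost bounds for gradient methods, ensemble Kalman inversion and
Langevin sampling all rest on it. The proof
\cite[Appendices~A.2 and~A.3]{WWZ} first finds the best levels for a fixed
number of steps by a Lagrange multiplier. It then uses the monotonicity of
the optimal value in the number of steps, bounds the number of steps of an
arbitrary competitor from below, and encloses the infimum between the
costs at tolerances $2\eps$ and $\eps$.

We know of no other proof of this theorem in the literature. Related
allocation problems for a fixed number of steps are solved in
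\cite{MAB,VG} and \cite[Proposition~1]{Suv}. Such a solution can replace
the first stage of the above proof, but still has to be derived. Our point
is that the theorem does not require one.

The two estimates that we use instead are familiar from other settings.
Geometrically growing accuracy is a standard device in sample size
selection \cite{BCNW,FS,PGGH}. The closest argument we know comes from
adaptive finite elements, where a cumulative cost is bounded below by one
of its terms and above by a geometric series, see the proof of
\cite[(48)]{BMP}. The oracle lower bound in \cite[Theorem~7]{PJ} likewise
charges an algorithm for a single accurate query. We claim no novelty for
these ideas, and the framework, the level choices and the two theorems
below are due to \cite{WWZ}.

\paragraph{Contributions}
\begin{itemize}
\item We prove \cite[Theorem~3.10]{WWZ} directly from the definitions, for
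  the same levels, the same parameter range and the same class of
  competitors. The proof uses no calculus, convexity or auxiliary lemma,
  and gives explicit constants for every tolerance in that range.
\item We obtain the single-level result \cite[Theorem~3.7]{WWZ} in the
  same way, and with it the logarithmic gap between the two methods.
\item As a complement that neither proof uses, we determine the sharp
  leading constant in the multilevel lower bound.
\end{itemize}

\paragraph{Outline} $\S$\ref{sec:framework} recalls the setting and states
the theorems, which are proved in Appendix~\ref{app:proofs}. The entire
proof of the main theorem is Appendix~\ref{app:ML}.
Appendix~\ref{app:sharp} contains the complement.

\paragraph{Notation} We set $\N=\{1,2,\dots\}$. For positive functions of
$\eps$, we write $f\simeq g$ if $f/g$ and $g/f$ stay bounded as
$\eps\to0$. Numbered references to \cite{WWZ} follow its arXiv version of
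April 2022.

\section{The multilevel optimization framework}\label{sec:framework}
Let $\Psi$ be the update map of an optimization method, and let $\Psi_l$
be an approximation of it at level $l>0$. We run $x_{k+1}=\Psi_{l_k}(x_k)$
and measure the error of $x_k$ by a number $e_k\ge0$, where $e_0>0$. The
following is \cite[Assumption~3.2]{WWZ}.

\begin{assumption}\label{ass:main}
  For some $c\in(0,1)$ and $\alpha>0$, and all levels $l_k\ge1$, we have
  \begin{enumerate}
  \item {\bf error decay:} $e_{k+1}\le ce_k+l_k^{-\alpha}$ for $k\ge0$,
  \item {\bf cost model:} $K$ steps cost $l_0+\dots+l_{K-1}$.
  \end{enumerate}
\end{assumption}

\begin{example}
  Let $\Psi$ be a contraction with constant $c$ and fixed point $x_*$, and
  suppose that $\|\Psi_l(x)-\Psi(x)\|\le l^{-\alpha}$ for all $x$. The
  triangle inequality gives the error decay for $e_k=\|x_k-x_*\|$.
\end{example}

By induction, $e_K$ is at most
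\begin{equation}\label{eq:bound}
  \tilde e_K:=c^Ke_0+\sum_{j=0}^{K-1}c^{K-1-j}l_j^{-\alpha}.
\end{equation}
As in \cite{WWZ}, optimality refers to this bound, and arbitrary positive
levels may compete. We call $(l_0,\dots,l_{K-1})\in(0,\infty)^K$, with
$K\in\N$, \emph{$\eps$-feasible} if $\tilde e_K\le\eps$. Throughout,
$\eps\in(0,e_0)$, so at least one step is necessary. Both methods below
perform
\begin{equation}\label{eq:K}
  K=K(\eps):=\left\lceil\frac{\log(\eps/(2e_0))}{\log c}\right\rceil
\end{equation}
steps. This is the least $K\in\N$ with $c^Ke_0\le\eps/2$.

\subsection{Single-level}
The single-level method \cite[(15)]{WWZ} takes all $K(\eps)$ steps at the
level
\begin{equation}\label{eq:SL}
  \bar l(\eps):=\left(\frac{2(1-\theta)}{(1-c)\eps}\right)^{1/\alpha},
  \qquad \theta:=\frac{\eps}{2e_0},
\end{equation}
and so has cost $\cost_{\rm SL}(\eps):=K(\eps)\bar l(\eps)$.

\begin{definition}[Single-level quasi-optimality]
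  Let $\opt_{\rm SL}(\eps)$ be the infimum of the cost over all constant
  $\eps$-feasible sequences of any length. A family of such sequences,
  indexed by $\eps$, is a \emph{quasi-optimal single-level choice} if its
  cost is $O(\opt_{\rm SL}(\eps))$ as $\eps\to0$.
\end{definition}

\begin{theorem}[Single-level convergence, {\cite[Theorem~3.7]{WWZ}}]\label{thm:SL}
  The single-level choice \eqref{eq:K}, \eqref{eq:SL} is quasi-optimal,
  and $\cost_{\rm SL}(\eps)\simeq\log(\eps^{-1})\,\eps^{-1/\alpha}$.
\end{theorem}
\begin{proof}
  This is shown in Appendix~\ref{app:SL}.
\end{proof}

\subsection{Multilevel}
With $K=K(\eps)$, put
\begin{equation}\label{eq:S}
  \delta:=c^{\frac1{1+\alpha}},\qquad
  S:=\sum_{j=0}^{K-1}\delta^{K-1-j}=\frac{1-\delta^K}{1-\delta}.
\end{equation}
For a fixed exponent $p\ge1/\alpha$, consider the levels
\begin{equation}\label{eq:ML}
  l_{K,j}(\eps):=\Big(\frac2\eps\Big)^{1/\alpha}S^p\,\delta^{K-1-j},
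  \qquad j=0,\dots,K-1,
\end{equation}
and denote their sum by $\cost_{\rm ML}(\eps)$.

\begin{remark}
  The statement of \cite[Theorem~3.10]{WWZ} refers to the levels
  \cite[(20)]{WWZ}, which are \eqref{eq:ML} with $p=(1+\alpha)/\alpha$.
  Its proof computes with the levels \cite[(18)]{WWZ}, which are
  \eqref{eq:ML} with $p=1/\alpha$. We introduce $p$ only to cover both.
\end{remark}

\begin{definition}[Multilevel quasi-optimality]
  Let $\opt_{\rm ML}(\eps)$ be the infimum of the cost over all
  $\eps$-feasible sequences of any length. A family of such sequences,
  indexed by $\eps$, is a \emph{quasi-optimal multilevel choice} if its
  cost is $O(\opt_{\rm ML}(\eps))$ as $\eps\to0$.
\end{definition}

\begin{theorem}[Multilevel convergence, {\cite[Theorem~3.10]{WWZ}}]\label{thm:ML}
  Let $c\in(0,1)$, $\alpha>0$, $e_0>0$ and $p\ge1/\alpha$. For every
  $\eps\in(0,e_0)$, the levels \eqref{eq:ML} are $\eps$-feasible and
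  \begin{equation}\label{eq:main}
    \eps^{-1/\alpha}\le\opt_{\rm ML}(\eps)\le\cost_{\rm ML}(\eps)
    \le\frac{2^{1/\alpha}}{(1-\delta)^{p+1}}\,\eps^{-1/\alpha}.
  \end{equation}
  In particular, they form a quasi-optimal multilevel choice, and
  $\cost_{\rm ML}(\eps)\simeq\eps^{-1/\alpha}$.
\end{theorem}
\begin{proof}
  This is shown in Appendix~\ref{app:ML}.
\end{proof}

Together the theorems give
$\opt_{\rm SL}(\eps)/\opt_{\rm ML}(\eps)\simeq\log(\eps^{-1})$. We close
with two remarks on the actual error $e_K$.

\begin{remark}
  Assumption~\ref{ass:main} concerns levels that are at least $1$. From
  $S\ge1$ and $c^{K-1}>\eps/(2e_0)$ we get
  \[
    l_{K,j}(\eps)\ge\Big(\frac2\eps\Big)^{\frac1\alpha}
    \Big(\frac{\eps}{2e_0}\Big)^{\frac1{1+\alpha}}
    =\Big(\frac{2}{\eps e_0^{\alpha}}\Big)^{\frac1{\alpha(1+\alpha)}}.
  \]
  If also $\eps\le2e_0^{-\alpha}$, the assumption therefore applies and
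  yields $e_K\le\eps$. In this range, rounding the levels up to integers
  preserves feasibility and at most doubles the cost.
\end{remark}

\begin{remark}
  In \cite[Appendix~D]{WWZ}, the Lagrange multiplier lemma is used again,
  to show that the rate is sharp for the actual error of the iteration
  $x_{k+1}=(1-\eta)x_k+\eta l_k^{-\alpha}$, where $\eta\in(0,1)$,
  $x_0\ge0$ and $x_*=0$. The last step suffices here too. For $K\in\N$ we
  have $x_K\ge\eta l_{K-1}^{-\alpha}$, so $|x_K|\le\eps$ forces
  $l_{K-1}\ge\eta^{1/\alpha}\eps^{-1/\alpha}$. This is exactly the lower
  bound stated there for the total cost.
\end{remark}

\section{Conclusion}
Every feasible sequence of levels spends at least $\eps^{-1/\alpha}$ on
its last step, and the geometric choice of \cite{WWZ} spends a bounded
multiple of this amount in total. These two facts prove quasi-optimality.
The exact allocation problem explains how the ratio $\delta$ was found,
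but its solution is not needed for the theorem.

\appendix

\section{Proofs of the theorems}\label{app:proofs}
The two proofs are independent of each other.

\subsection{Proof of Theorem \ref{thm:SL}}\label{app:SL}
\begin{proof}
  Put $b:=\bar l(\eps)^{-\alpha}/(1-c)=\eps/(2(1-\theta))$. Since
  $\theta<1/2$, we have $b<\eps<e_0$. Summing \eqref{eq:bound} and using
  $c^K\le\theta$ gives
  \[
    \tilde e_K=b+c^K(e_0-b)\le(1-\theta)b+\theta e_0=\eps,
  \]
  so the choice is $\eps$-feasible. If $\hat K$ steps at a level $\hat l$
  are $\eps$-feasible, then the terms $c^{\hat K}e_0$ and
  $\hat l^{-\alpha}$ of \eqref{eq:bound} are each at most $\eps$. Hence
  \[
    \frac{\log(e_0/\eps)}{\log(1/c)}\,\eps^{-1/\alpha}
    \le\opt_{\rm SL}(\eps)\le\cost_{\rm SL}(\eps)
    \le\left\lceil\frac{\log(2e_0/\eps)}{\log(1/c)}\right\rceil
    \Big(\frac2{1-c}\Big)^{1/\alpha}\eps^{-1/\alpha}.
  \]
  Both ends are $\simeq\log(\eps^{-1})\,\eps^{-1/\alpha}$.
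\end{proof}

\subsection{Proof of Theorem \ref{thm:ML}}\label{app:ML}
\begin{proof}
  By \eqref{eq:S}, we have $c\delta^{-\alpha}=\delta$ and
  $1\le S\le(1-\delta)^{-1}$. For the levels \eqref{eq:ML}, the sum in
  \eqref{eq:bound} and the cost are therefore multiples of the same
  geometric sum $S$:
  \begin{align*}
    \tilde e_K&=c^Ke_0+\frac\eps2\,S^{-\alpha p}\sum_{j=0}^{K-1}\delta^{K-1-j}
                \le\frac\eps2+\frac\eps2\,S^{1-\alpha p}\le\eps,\\
    \cost_{\rm ML}(\eps)&=\Big(\frac2\eps\Big)^{1/\alpha}S^{p+1}
                \le\frac{2^{1/\alpha}}{(1-\delta)^{p+1}}\,\eps^{-1/\alpha}.
  \end{align*}
  This proves feasibility and the last two inequalities in \eqref{eq:main}.

  For the first, let $(\hat l_0,\dots,\hat l_{\hat K-1})$ be any
  $\eps$-feasible sequence. All terms in its bound \eqref{eq:bound} are
  positive, so the last one, $\hat l_{\hat K-1}^{-\alpha}$, is at most
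  $\eps$. Thus $\sum_j\hat l_j\ge\hat l_{\hat K-1}\ge\eps^{-1/\alpha}$.
\end{proof}

\section{The sharp constant in the lower bound}\label{app:sharp}
The ratio between the two ends of \eqref{eq:main} depends on $c$, as the
definition of quasi-optimality allows. For $p=1/\alpha$, the proof in
\cite{WWZ} shows more than its theorem states, namely that
$\limsup_{\eps\to0}\cost_{\rm ML}(\eps)/\opt_{\rm ML}(\eps)\le2^{1/\alpha}$.
This refinement can also be obtained without multipliers, by bounding how
much $\tilde e_k^{-1/\alpha}$ can grow in one step.

\begin{proposition}\label{prop:sharp}
  Let $\kappa:=(1-\delta)^{-1-1/\alpha}$. For every $\eps\in(0,e_0)$,
  \[
    \opt_{\rm ML}(\eps)\ge\kappa\big(\eps^{-1/\alpha}-e_0^{-1/\alpha}\big),
  \]
  with equality if $\eps=\delta^{\alpha n}e_0$ for some $n\in\N$.
\end{proposition}
\begin{proof}
  For any positive levels we have $\tilde e_0=e_0$ and
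  \[
    \tilde e_{k+1}=c\tilde e_k+l_k^{-\alpha}
    =\delta\cdot\delta^\alpha\tilde e_k
    +(1-\delta)\cdot\frac{l_k^{-\alpha}}{1-\delta}.
  \]
  Since $t\mapsto t^{-1/\alpha}$ is convex on $(0,\infty)$, it follows that
  \begin{equation}\label{eq:step}
    \tilde e_{k+1}^{-1/\alpha}\le\tilde e_k^{-1/\alpha}+l_k/\kappa.
  \end{equation}
  Summing \eqref{eq:step} along an $\eps$-feasible sequence gives the
  lower bound. If we choose the levels recursively by
  $l_k^{-\alpha}=(1-\delta)\delta^\alpha\tilde e_k$, the two points in the
  convex combination coincide. Then \eqref{eq:step} is an equality for
  every $k$, and $\tilde e_n=\delta^{\alpha n}e_0$, so the bound is
  attained at these tolerances.
\end{proof}

For $p=1/\alpha$, the right end of \eqref{eq:main} equals
$2^{1/\alpha}\kappa\,\eps^{-1/\alpha}$. Proposition~\ref{prop:sharp} thus
gives
\[
  \frac{\cost_{\rm ML}(\eps)}{\opt_{\rm ML}(\eps)}
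  \le\frac{2^{1/\alpha}}{1-(\eps/e_0)^{1/\alpha}}
  \qquad\text{for all }\eps\in(0,e_0)\text{ and all }c\in(0,1).
\]

\end{document}
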